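\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{pro}{Problem}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\sF}{\mathscr F}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bk}{\mathbf k}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\allowdisplaybreaks

\begin{document}

\title{A Bellman Equation and Near-Optimal Separated Controls for Partially Observed Forward-Backward Stochastic Systems}
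\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper develops dynamic programming for decoupled forward-backward stochastic systems controlled through a noisy observation. The coefficients are deterministic, bounded in the forward state, and have two bounded derivatives. The backward equation may be multidimensional and nonlinear, and neither convexity nor ellipticity is assumed. The ordinary filter is not a sufficient statistic for this problem, so we weight it by the forward adjoint process. We prove that the resulting Bellman function is the unique viscosity solution, in a class of support functions, of a fully nonlinear equation on a Hilbert space. This equation extends Mortensen's equation and determines the optimal value. Every $\eps$-optimal control satisfies Bellman's principle along its weighted filter with an error of sharp order $\eps^{1/2}$. On any fixed time grid, near-optimal controls are generated by a recursion that carries only a regularized weighted filter from one step to the next.
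\end{abstract}

\textbf{Keywords} Near-Optimal Control, Forward-Backward Stochastic Differential Equation, Partial Observation, Separation Principle, Viscosity Solution

\section{Introduction}

Near-optimal stochastic controls have mostly been studied through the maximum principle, following Zhou \cite{Zhou}. For forward-backward systems with correlated observation noise, maximum principles were obtained by Wang, Wu and Xiong \cite{WWX}. In 2017, Meng, Shi and Tang \cite{MST} gave a necessary condition of order $\eps^{1/2}$ for $\eps$-optimal controls with values in a convex set. Their condition is sufficient when the Hamiltonian and the costs are convex, the terminal condition is linear, and the observation drift depends on neither the state nor the control. In general, first order conditions do not identify the optimal value, and they do not say what the controller has to remember.

For a classical expected cost, both questions are answered by the separation principle. The unnormalized filter becomes the state, and the value function solves the equation of Mortensen \cite{Mor}. Its viscosity theory is due to Lions \cite{Lions} and Gozzi and \'Swi\k{e}ch \cite{GS}; a recent comparison theorem on the Wasserstein space is given by Bayraktar, Ekren, He and Zhang \cite{BEHZ}. Exponential costs can be handled by a modified filter \cite{BvS}. These theories use the fact that the cost is linear in a filter which can be computed without knowing the future controls.

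A nonlinear backward equation removes this linearity. With full information and a scalar backward equation, Peng \cite{Peng} obtained dynamic programming from the comparison theorem. That argument does not apply when the backward component depends on a noise which the controller cannot see. Known separation results concern linear-quadratic systems \cite{WWX2} or backward equations posed in the observation filtration \cite{JS}. The closest work in method is on fully observed multidimensional backward equations. Karnam, Ma and Zhang \cite{KMZ} applied the geometric dynamic programming of Soner and Touzi \cite{ST} to the set of attainable values, leaving the infinite-dimensional case open. \.{I}\c{s}eri and Zhang \cite{IZ} observed that this set is convex. They characterized it by a set-valued equation, and constructed a time-consistent scalarization, when it is smooth.

The purpose of this paper is to give the Bellman equation of the model of \cite{WWX,MST}, for deterministic, smooth and suitably bounded coefficients (Assumption \ref{ass}). To our knowledge, no such equation was available for general nonlinear drivers. The state $\mu$ is a vector-valued filter, weighted by the forward adjoint process of the maximum principle. The equation is
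\begin{equation}\label{intro}
V_t+\inf_{u,\nu}\Big\{\big\la\mu,G(V_\mu,V_{\mu\mu}\nu,u)\big\ra-\tfrac12\la V_{\mu\mu}\nu,\nu\ra\Big\}=0,
\end{equation}
where $G$ is the differential operator \eqref{G}. The Hessian of $V$ enters the nonlinear driver. We prove the following.
\begin{itemize}
\item The equation has a comparison principle in a class of support functions. The Bellman function is its unique solution in that class and determines the optimal value (Theorems \ref{comp} and \ref{main}).
\item Every $\eps$-optimal control is, on average, $C\eps^{1/2}$-optimal for the problem restarted from its weighted filter. If the cost attached to the initial backward state is convex, a converse holds (Theorems \ref{nec} and \ref{suf}).
\item On any fixed grid, a recursion for a regularized weighted filter generates near-optimal controls (Theorem \ref{sep}). The ordinary filter cannot do this, even for a scalar recursive cost (Example \ref{ex}).
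\end{itemize}
The control set is any compact metric space. Both diffusion coefficients may be controlled and degenerate, and the observation drift may depend on the state and the control.

Several ideas come from earlier work. Representing a control by its cost as a function of the hidden state goes back to Smallwood and Sondik \cite{SS}. Multipliers are used as states by Marcet and Marimon \cite{MM}, and the resulting problem of ties is studied in \cite{CK}. Inequality \eqref{mono} is the energy estimate for degenerate backward stochastic PDEs (see \cite{DZ}), and the reduction to finite dimensions follows \cite{Lions}. The main new point is that the energy estimate gives comparison for \eqref{intro}, although $\nu$ is unbounded and $G$ contains derivatives of $V_{\mu\mu}\nu$.

Section 2 formulates the problem. Section 3 contains the results and their proofs, and Section 4 concludes.

\section{Formulation of Problem}

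Let $W$ and $Y$ be independent finite-dimensional Brownian motions on $(\Omega,\sF,\mathbb P)$, with $Y$ of dimension $d\ge1$. Put $B=(W,Y)$, and let $(\sF_t)_{t\le T}$ be its completed filtration. Let $\sF^Y_{t,s}$ be the completed $\sigma$-field of the increments of $Y$ on $[t,s]$, and $\sF^Y_s=\sF^Y_{0,s}$. For adapted pairs we write
$\|(y,z)\|_{\mathbb M^p}^p=\E[\sup|y|^p+(\int|z|^2dr)^{p/2}]$.
The letter $C$ denotes a constant that may change between lines.

Let $w$ be the probability density on $\R^n$ proportional to $(1+|x|^2)^{-n}$, so that $|Dw|+|D^2w|\le Cw$. Put $H=L^2(w\,dx;\R^{m+1})$, with product $\la\cdot,\cdot\ra$ and norm $\|\cdot\|$. Let $H^1$ be the Sobolev space with norm $\|\theta\|_1^2=\|\theta\|^2+\|D\theta\|^2$. Operators on $H$ act on $H^d$ componentwise. Define
\[
\BB_R=\{\theta\in W^{2,\infty}(\R^n;\R^{m+1}):\ |\theta|,|D\theta|,|D^2\theta|\le R\}.
\]
This set is convex and compact in $H$. On it, convergence in $H$, pointwise convergence and locally uniform convergence coincide. Integration by parts gives
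\begin{equation}\label{interp}
\|\theta-\theta'\|_1^2\le C_R\|\theta-\theta'\|,\qquad\theta,\theta'\in\BB_R,
\end{equation}
so $\BB_R$ is also compact in $H^1$. For $K\subset H$, let $L_{t,s}(K)$ be the set of $K$-valued $\sF^Y_{t,s}$-measurable random variables. For a finite $\R^{m+1}$-valued measure $\pi$, we write $\pi(\theta)=\int\theta\cdot d\pi$, and $|\pi|$ is its total variation norm. We identify $\mu\in H$ with the measure $\mu w\,dx$.

\begin{definition}
Let $U$ be a nonempty compact metric space. The set $\cA_t$ consists of the $U$-valued processes on $[t,T]$ that are progressively measurable for $(\sF^Y_{t,s})_{s\ge t}$. The admissible controls are the elements of $\cA=\cA_0$.
\end{definition}

The state $(x,y)\in\R^n\times\R^m$ and the observation satisfy
\begin{equation}\label{state}
\left\{\begin{aligned}
dx&=b(x,u)dt+\sigma_1(x,u)dW+\sigma_2(x,u)dW^u,& x(0)&=x_0,\\
dy&=f(x,y,z_1,z_2,u)dt+z_1dW+z_2dW^u,& y(T)&=\phi(x(T)),\\
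dY&=h(x,u)dt+dW^u.
\end{aligned}\right.
\end{equation}
The last line defines $W^u$. Let $d\rho=\rho\,h(x,u)\cdot dY$, $\rho(0)=1$. Then $(W,W^u)$ is a Brownian motion under $d\mathbb P^u=\rho(T)d\mathbb P$. The cost is
\[
J(u)=\E^u\Big[\int_0^Tl(x,y,z_1,z_2,u)\,dt+\Phi(x(T))\Big]+\gamma(y(0)).
\]

\begin{ass}\label{ass}
The functions $b,\sigma_1,\sigma_2,h,f,l,\phi,\Phi$ are deterministic and continuous. Their first and second derivatives in $(x,y,z_1,z_2)$ exist and are continuous and bounded. The functions $b,\sigma_1,\sigma_2,h,\phi,\Phi$, $f(x,0,0,0,u)$ and $l(x,0,0,0,u)$ are bounded. Finally, $\gamma\in C^2(\R^m)$.
\end{ass}

This assumption is in force throughout. Smooth dependence on time is covered by making time a coordinate of $x$.

\begin{pro}\label{pro}
Find $J^*=\inf_{u\in\cA}J(u)$.
\end{pro}

\begin{definition}
A control $u$ is $\eps$-optimal if $J(u)\le J^*+\eps$. A family of controls is near-optimal if its costs tend to $J^*$.
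\end{definition}

We absorb the cost and the change of measure in one backward equation. Let $d\bar y=-l\,dt+\bar z_1dW+\bar z_2dW^u$ with $\bar y(T)=\Phi(x(T))$. Stack $\by=(y,\bar y)$ and $\bz_i=(z_i,\bar z_i)$, and put $\bz=(\bz_1,\bz_2)$, $\sigma=(\sigma_1,\sigma_2)$ and
\[
F=(-f,l)+\bz_2h,\qquad\Psi=(\phi,\Phi),\qquad\Gamma(y,\bar y)=\gamma(y)+\bar y.
\]
Under $\mathbb P$ the system reads
\begin{equation}\label{sys}
dx=(b-\sigma_2h)(x,u)dt+\sigma(x,u)dB,\qquad -d\by=F(x,\by,\bz,u)dt-\bz\,dB,
\end{equation}
with $\by(T)=\Psi(x(T))$ and $J(u)=\Gamma(\by(0))$. We have $|F_x|+|F_{xx}|\le C(1+|\bz|)$, and all other first and second derivatives of $F$ in $(x,\by,\bz)$ are bounded. In particular, \eqref{sys} has a unique solution, with moments of all orders.

We end this section with two known results.

\begin{lemma}[{\cite[Proposition 3.2]{BDHPS}}]\label{bsde}
Let $p\ge2$, and let $(y,z)\in\mathbb M^p$ satisfy $-dy=\psi\,dr-z\,dB$ on $[t,s]$, where $|\psi|\le\psi_0+L(|y|+|z|)$ and $\psi_0\ge0$. Then
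$\|(y,z)\|_{\mathbb M^p}^p\le C_{p,L,T}\,\E[|y(s)|^p+(\int_t^s\psi_0\,dr)^p]$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 3.2]{CIL}}]\label{sums}
Let $v_1,v_2$ be continuous on an open subset of a Euclidean space. Suppose that $v_1(e_1)-v_2(e_2)-|e_1-e_2|^2/(2\alpha)$ has a local maximum at $(\hat e_1,\hat e_2)$, and put $\chi=(\hat e_1-\hat e_2)/\alpha$. Then there are symmetric matrices $X_1,X_2$ with
$X_1\nu\cdot\nu-X_2\nu'\cdot\nu'\le\frac3\alpha|\nu-\nu'|^2$ for all $\nu,\nu'$,
such that $(\chi,X_1)$ is a limit of second order superjets of $v_1$ at points tending to $\hat e_1$, and $(\chi,X_2)$ is a limit of second order subjets of $v_2$ at points tending to $\hat e_2$.
\end{lemma}

\section{Main Results}

We first introduce the new state, the Bellman function and the Hamiltonian. Superscripts denote columns of matrices. For $u\in\cA$, the forward adjoint equation is
\begin{equation}\label{adj}
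d\bk=F_{\by}^\top\bk\,dt+\sum_iF_{\bz^i}^\top\bk\,dB^i,\qquad\bk(0)=\nabla\Gamma(\by(0)),
\end{equation}
with the derivatives evaluated along \eqref{sys}. In the notation of \cite{MST}, $\bk=\rho\,(-k,1)$. The \emph{weighted filter} is the random measure
\begin{equation}\label{filter}
\pi^u_t(\theta)=\E\big[\bk(t)\cdot\theta(x(t))\,\big|\,\sF^Y_t\big].
\end{equation}
Its last component is the ordinary unnormalized filter.

For $u\in\cA_t$ and $\xi\in L_{t,s}(\BB_R)$, solve \eqref{sys} on $[t,s]$ with $x(t)=x$ and $\by(s)=\xi(x(s))$. The value $\by(t)$ is deterministic, and we denote it by $(\cS^u_{t,s}\xi)(x)$. Let $K_t$ be the closure in $H$ of $K_t^0=\{\cS^u_{t,T}\Psi:u\in\cA_t\}$. The \emph{Bellman function} is
\[
V(t,\pi)=\inf_{u\in\cA_t}\pi(\cS^u_{t,T}\Psi).
\]
The same control is used for all initial states $x$; this expresses that $x$ is hidden.

For $\zeta\in H^d$, let $\tilde\zeta=(0,\zeta)$, with zeros in the columns belonging to $W$. Put
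\[
\partial_i\theta=D\theta\,\sigma^i,\qquad c_i=w^{-1}\operatorname{div}(w\sigma^i),\qquad b_0=b-\sigma_2h-\tfrac12\sum_iD\sigma^i\sigma^i,
\]
and define
\begin{align}
G(\theta,\zeta,u)&=\sum_i\partial_i\big(\tfrac12\partial_i\theta+\tilde\zeta^i\big)+D\theta\,b_0+F(\cdot,\theta,D\theta\,\sigma+\tilde\zeta,u),\label{G}\\
g(\mu,\theta,\zeta,u)&=-\sum_i\big\la\partial_i\mu+c_i\mu,\tfrac12\partial_i\theta+\tilde\zeta^i\big\ra+\big\la\mu,D\theta\,b_0+F(\cdot,\theta,D\theta\,\sigma+\tilde\zeta,u)\big\ra.\notag
\end{align}
Thus $g$ is the weak form of $\la\mu,G\ra$. It is defined for $\mu,\theta\in H^1$ and $\zeta\in H^d$, and is linear in $\mu$. For a bounded self-adjoint operator $A$ on $H$, let $\lambda^+(A)=\inf\{\lambda\ge0:A\le\lambda I\}$, and put
\[
Q_A(\zeta)=\sup_\nu\big\{\tfrac12\la A\nu,\nu\ra-\la\nu,\zeta\ra\big\},\qquad
g^\eta(\mu,\theta,\zeta,u)=\sup_{\zeta'}\Big\{g(\mu,\theta,\zeta',u)-\frac{\|\zeta'-\zeta\|^2}{2\eta}\Big\}.
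\]
We use $Q_A$ both on $H$ and on $H^d$. If $-A$ is coercive, then $Q_A(\zeta)=\frac12\la(-A)^{-1}\zeta,\zeta\ra$. The Hamiltonian is
\begin{equation}\label{Ham}
\cH(\mu,\theta,A)=\inf\big\{g^\eta(\mu,\theta,\zeta,u)+Q_{A-\eta I}(\zeta):\ u\in U,\ \zeta\in H^d,\ \eta>\lambda^+(A)\big\}.
\end{equation}
It is nondecreasing in $A$. For $A\le0$ it has the simpler form in \eqref{intro}, by Lemma \ref{struct} below. The extension to other $A$ is needed because test functions need not be concave. The Bellman equation is
\begin{equation}\label{HJB}
V_t+\cH(\mu,V_\mu,V_{\mu\mu})=0,\qquad V(T,\mu)=\la\mu,\Psi\ra.
\end{equation}

\begin{rmk}
If $F$ is affine in $\bz_2$, then $g=g_0+\la\nu_0,\zeta\ra$ with $g_0,\nu_0$ independent of $\zeta$. In this case \eqref{Ham} equals $\inf_u\{g_0+\frac12\la A\nu_0,\nu_0\ra\}$ for every $A$. For a classical cost, $\nu_0$ is the noise coefficient of the Zakai equation, and \eqref{HJB} is Mortensen's equation.
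\end{rmk}

\begin{definition}
The class $\mathscr C$ consists of the functions $v(t,\mu)=\min_{\theta\in K^v_t}\la\mu,\theta\ra$ on $[0,T]\times H$, where the $K^v_t$ are nonempty closed convex subsets of one ball $\BB_R$, continuous in $t$ for the Hausdorff distance of $H$. A triple $(a,\theta,A)$ is a superjet of $v$ at $(t,\mu)$ if
\[
v(s,\mu+\nu)\le v(t,\mu)+a(s-t)+\la\theta,\nu\ra+\tfrac12\la A\nu,\nu\ra+o(|s-t|+\|\nu\|^2).
\]
Subjets are defined by the reverse inequality. We call $v\in\mathscr C$ a \emph{subsolution} if $a+\cH(\mu,\theta,A)\ge0$ for all superjets at points of $(0,T)\times W^{1,\infty}$. It is a \emph{supersolution} if $a+\cH(\mu,\theta,A)\le0$ for all subjets at such points. A \emph{viscosity solution} is both, and satisfies the terminal condition.
\end{definition}

For either kind of jet, concavity shows that $\theta$ is a supergradient of $v(t,\cdot)$. Hence
\begin{equation}\label{jets}
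\theta\in K^v_t,\qquad\la\mu,\theta\ra=v(t,\mu),\qquad\text{and }A\le0\text{ in the case of a subjet}.
\end{equation}
Each $v\in\mathscr C$ extends to measures by $v(t,\pi)=\min_{K^v_t}\pi(\theta)$. The extension preserves order, since $v_1\le v_2$ on $H$ means $K^{v_2}_t\subset K^{v_1}_t$.

\begin{lemma}\label{struct}
There are positive constants $C,C_0$ such that
\begin{align}
|g(\mu,\theta,\zeta,u)|&\le C\|\mu\|_1(1+\|\theta\|_1+\|\zeta\|),\label{growth}\\
|g(\mu,\theta,\zeta,u)-g(\mu,\theta',\zeta',u)|&\le C\|\mu\|_1(\|\theta-\theta'\|_1+\|\zeta-\zeta'\|),\label{lip}\\
g(\theta-\theta',\theta,\zeta,u)-g(\theta-\theta',\theta',\zeta',u)&\le\tfrac12\|\zeta-\zeta'\|^2+C_0\|\theta-\theta'\|^2.\label{mono}
\end{align}
Moreover, if $A\le0$, then
\begin{equation}\label{H0}
\cH(\mu,\theta,A)=\inf_{u\in U,\ \nu\in H^d}\big\{g(\mu,\theta,A\nu,u)-\tfrac12\la A\nu,\nu\ra\big\}.
\end{equation}
\end{lemma}

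\begin{proof}
The first two bounds follow from the definition. For the third, put $v=\theta-\theta'$, $p^i=\partial_iv+\tilde\zeta^i-\tilde\zeta'^i$ and $\beta=b_0+\frac12\sum_ic_i\sigma^i$. The left side of \eqref{mono} equals
\[
\tfrac12\|\zeta-\zeta'\|^2-\tfrac12\|p\|^2-\sum_i\la c_iv,p^i\ra+\la v,Dv\,\beta\ra+\la v,\Delta F\ra,
\]
where $|\Delta F|\le C(|v|+|p|)$. Since $\la v,Dv\,\beta\ra=-\frac12\int|v|^2\operatorname{div}(w\beta)\,dx\le C\|v\|^2$, Young's inequality gives \eqref{mono}.

In \eqref{Ham}, substitute $\zeta=(A-\eta I)\nu$ and $\zeta'=A\nu+e$. The quantity to be minimized becomes
\[
\sup_e\Big\{g(\mu,\theta,A\nu+e,u)-\la e,\nu\ra-\frac{\|e\|^2}{2\eta}\Big\}-\tfrac12\la A\nu,\nu\ra.
\]
By \eqref{lip}, the supremum decreases to $g(\mu,\theta,A\nu,u)$ as $\eta\downarrow0$. This proves \eqref{H0}.
\end{proof}

\begin{lemma}\label{basic}
Let $u\in\cA_t$ and $\xi\in L_{t,s}(\BB_R)$. The following hold with $C$ depending only on $R$ and the data.
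\begin{enumerate}
\item[(i)] $\cS^u_{t,s}\xi\in\BB_C$. In particular, all the sets $K_t$ lie in one ball $\BB_{R_0}$.
\item[(ii)] $\sup_x|\cS^u_{t,s}\xi-\E\xi|\le C\sqrt{s-t}$.
\item[(iii)] If $u^j\to u$ in measure and $\xi^j\to\xi$ in probability within $L_{t,s}(\BB_R)$, then the solutions of \eqref{sys} converge in mean square, and $\cS^{u^j}_{t,s}\xi^j\to\cS^u_{t,s}\xi$ in $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma \ref{bsde} bounds $(\by,\bz)$ in every $\mathbb M^p$, uniformly in $x$ and $u$. Let $|e|\le1$, and mark by $\pm$ the solutions starting from $x\pm e$. By the standard forward estimates, $\sup|x^\pm-x|$ is $O(|e|)$ and $\sup|x^++x^--2x|$ is $O(|e|^2)$ in every $L^p$. Lemma \ref{bsde} with $\psi_0=C(1+|\bz|)|x^\pm-x|$ shows that $(\by^\pm-\by,\bz^\pm-\bz)$ is $O(|e|)$ in every $\mathbb M^p$. By Taylor's formula, the lemma applies to the second difference with
\[
\psi_0=C(1+|\bz|)|x^++x^--2x|+C\sum_\pm\Big[(1+|\bz|+|\bz^\pm|)|x^\pm-x|^2+|\by^\pm-\by|^2+|\bz^\pm-\bz|^2\Big].
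\]
Both $\int\psi_0\,dr$ and the terminal second difference are $O(|e|^2)$ in $L^2$. So $\cS^u_{t,s}\xi$ is bounded and Lipschitz, with second differences $O(|e|^2)$. This proves (i).

For (ii), use $\by(t)=\E[\xi(x(s))+\int_t^sF\,dr]$ and the Cauchy--Schwarz inequality. Part (iii) follows from forward stability, Lemma \ref{bsde} and dominated convergence.
\end{proof}

\begin{lemma}\label{dpp}
\begin{enumerate}
\item[(i)] For $t\le s$, the set $K_t$ is the closure of $\{\cS^u_{t,s}\xi:u\in\cA_t,\ \xi\in L_{t,s}(K_s)\}$.
\item[(ii)] The Hausdorff distance between $K_t$ and $K_s$ is at most $C|t-s|^{1/2}$, and $K_t$ is convex. Hence $V\in\mathscr C$.
\item[(iii)] For each $u\in\cA$ and $s\in[0,T]$ there is $\xi\in L_{0,s}(K_s)$ with $\by(s)=\xi(x(s))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Call $u\in\cA_t$ \emph{$s$-simple} if there are a finite partition $(E_i)\subset\sF^Y_{t,s}$ and $u_i\in\cA_s$ such that $u=u_i$ on $[s,T]\times E_i$. These controls are dense in measure. Indeed, finitely valued step controls are dense, and each event of $\sF^Y_{t,s}\vee\sF^Y_{s,r}$ can be approximated by finite unions of intersections of events from the two $\sigma$-fields. For an $s$-simple control,
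\begin{equation}\label{flow}
\by(s)=\xi(x(s)),\qquad\xi=\sum_i1_{E_i}\cS^{u_i}_{s,T}\Psi.
\end{equation}
This follows from uniqueness if $x(s)$ is replaced by a finitely valued $\sF_s$-measurable variable, and then by approximation. Therefore $\cS^u_{t,T}\Psi=\cS^u_{t,s}\xi$. Every finitely valued $\xi\in L_{t,s}(K^0_s)$ occurs in this way, with an arbitrary control on $[t,s)$. Lemma \ref{basic}(iii) now gives both inclusions.

(ii) Put $\delta=s-t>0$. By time homogeneity, $K^0_s=\{\cS^u_{t,T-\delta}\Psi:u\in\cA_t\}$. For the solution on $[t,T]$, \eqref{flow}, Lemma \ref{basic}(ii) and density give $|\by(T-\delta)-\Psi(x(T-\delta))|\le C\sqrt\delta$. By Lemma \ref{bsde}, $\sup_x|\cS^u_{t,T}\Psi-\cS^u_{t,T-\delta}\Psi|\le C\sqrt\delta$. This is the Hausdorff bound.

The set $K_T$ is a point. Let $t<T$, $\theta_0,\theta_1\in K_t$ and $\lambda\in(0,1)$. Choose $\theta_i'\in K_s$ within $C\sqrt\delta$ of $\theta_i$, and an event $E\in\sF^Y_{t,s}$ of probability $\lambda$. Then $\cS^u_{t,s}(1_E\theta_1'+1_{E^c}\theta_0')$ belongs to $K_t$ by (i). It lies within $C\sqrt\delta$ of $\lambda\theta_1+(1-\lambda)\theta_0$ by Lemma \ref{basic}(ii). Let $\delta\to0$.

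(iii) Approximate $u$ by $s$-simple controls, with fields $\xi^j$ as in \eqref{flow}. These fields are uniformly Lipschitz, so $\xi^j(x(s))\to\by(s)$ in $L^2$. The set $L_{0,s}(K_s)$ is bounded, closed and convex in $L^2(\Omega;H)$. By Mazur's lemma, convex combinations of tails of $(\xi^j)$ converge to an element $\xi$ of this set. Along a subsequence the convergence is almost surely locally uniform, so $\xi(x(s))=\by(s)$.
\end{proof}

The next lemma identifies the generator of $\cS$. It is uniform in the control, and requires no bound on $\zeta$ beyond square integrability.

\begin{lemma}\label{expand}
Let $\mu\in W^{1,\infty}$, $\theta\in\BB_R$, $u\in\cA_t$ and $\xi\in L_{t,s}(\BB_R)$. Write $\xi=\E\xi+\int_t^s\zeta_r\,dY(r)$ in $H$, and put $\delta=s-t>0$ and $\cE=\E\|\xi-\theta\|^2$. Then
\[
\Big|\la\mu,\cS^u_{t,s}\xi-\E\xi\ra-\E\int_t^sg(\mu,\theta,\zeta_r,u_r)\,dr\Big|\le C\delta(\delta^{1/2}+\cE^{1/4}),
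\]
where $C$ depends only on $R$, $\|\mu\|_{W^{1,\infty}}$ and the data.
\end{lemma}

\begin{proof}
All terms are continuous in $\xi$ for the norm of $L^2(\Omega;H)$. We may therefore assume that $\xi$ takes finitely many values, all smooth. Put $M_r=\E[\xi|\sF^Y_{t,r}]\in\BB_R$ and $\psi_r=G(M_r,\zeta_r,u_r)$. Then $\|\psi_r\|\le C(1+\|\zeta_r\|_1)$. It\^o's isometry in $H^1$ and \eqref{interp} give
\[
\Sigma^2:=\E\int_t^s\|\psi_r\|^2dr\le C(\delta+\E\|\xi-\theta\|_1^2)\le C(\delta+\cE^{1/2}).
\]

Let $x_r$ be the forward solution starting from $(t,x)$. Since its coefficients have two bounded derivatives, $x\mapsto x_r$ is almost surely a $C^1$ diffeomorphism \cite[Theorem 4.6.5]{Kun}. Put $\Lambda_r=w(x_r)\det(D_xx_r)/w(x)$. Almost surely, for every $w$-integrable $\varphi$,
\begin{equation}\label{cov}
\int\varphi(x_r)\Lambda_r\,w(x)\,dx=\int\varphi\,w\,dx.
\end{equation}
By It\^o's formula, $d\Lambda=\Lambda(\beta_0\,dr+\beta\cdot dB)$ with $\beta_0,\beta$ uniformly bounded and $\Lambda_t=1$. Hence $\Lambda^{\pm1}$ have bounded moments of every order, and $\E|\Lambda_r-1|^4\le C\delta^2$.

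Set $\hat y_r=\by(r)-M_r(x_r)$ and $\hat z_r=\bz(r)-(DM_r\,\sigma+\tilde\zeta_r)(x_r)$. The field $M_r$ is a finite sum of scalar martingales times smooth functions. The product rule therefore gives
\[
-d\hat y=(\psi_r(x_r)+\Delta F_r)\,dr-\hat z\,dB,\qquad\hat y_s=0,\qquad|\Delta F|\le C(|\hat y|+|\hat z|).
\]
Apply It\^o's formula to $\Lambda|\hat y|^2$, followed by Young's inequality:
\[
\E\Lambda_r|\hat y_r|^2+\tfrac12\E\int_r^s\Lambda|\hat z|^2dr'\le\E\int_r^s\Lambda\big[(C+\delta^{-1})|\hat y|^2+\delta|\psi_{r'}(x_{r'})|^2\big]dr'.
\]
Gronwall's inequality on an interval of length $\delta$, together with \eqref{cov}, yields
$\E\int_t^s\!\int\Lambda|\Delta F|^2w\,dx\,dr\le C\delta\Sigma^2$.
By the Cauchy--Schwarz inequality with weight $\Lambda$,
\begin{equation}\label{e1}
\E\int_t^s\!\!\int|\Delta F|\,w\,dx\,dr\le C\delta\Sigma.
\end{equation}
Next, $\E[\Lambda_r^{-1}|\mu(x)-\Lambda_r\mu(x_r)|^2]\le C\delta$. Applying \eqref{cov} to $\mu\cdot\psi_r$ and to $|\psi_r|^2$, we get in the same way
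\begin{equation}\label{e2}
\E\int_t^s\Big|\int\mu(x)\cdot\psi_r(x_r)\,w\,dx-\la\mu,\psi_r\ra\Big|dr\le C\delta\Sigma.
\end{equation}
Finally, $\la\mu,\psi_r\ra=g(\mu,M_r,\zeta_r,u_r)$. By \eqref{lip} and \eqref{interp}, replacing $M_r$ by $\theta$ changes its expectation by at most $C\cE^{1/4}$. Since
\[
(\cS^u_{t,s}\xi-\E\xi)(x)=\hat y_t=\E\int_t^s(\psi_r(x_r)+\Delta F_r)\,dr,
\]
the result follows from \eqref{e1} and \eqref{e2}.
\end{proof}

We now prove that the Bellman equation is well posed.

\begin{theorem}[Comparison]\label{comp}
Let Assumption \ref{ass} hold. Let $v_1\in\mathscr C$ be a subsolution and $v_2\in\mathscr C$ a supersolution. If $v_1(T,\cdot)\le v_2(T,\cdot)$, then $v_1\le v_2$.
\end{theorem}

\begin{proof}
Let $R$ serve for both functions, and put $c(t)=e^{2C_0(T-t)}$. Suppose that the conclusion fails. By continuity and positive homogeneity, there are $t_0\in(0,T)$, $\mu_0\in H$ and $\beta>0$ with
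\[
m_0:=v_1(t_0,\mu_0)-v_2(t_0,\mu_0)-\tfrac12c(t_0)\|\mu_0\|^2-\beta/t_0>0.
\]
Below, $\alpha>0$ is small, and no constant depends on $\alpha$.

\emph{Step 1. Reduction to finite dimensions.}
There is a finite rank orthogonal projection $P$ on $H$, with range in $W^{1,\infty}$, such that $P^\perp=I-P$ satisfies
\begin{equation}\label{tail}
\|P^\perp\theta\|_1\le\alpha^2,\qquad\theta\in\BB_R.
\end{equation}
Indeed, multiplication by $\sqrt w$ maps $H$ isometrically onto the unweighted $L^2$, and $H^1$ isomorphically onto the unweighted Sobolev space. There is an orthonormal basis of $L^2$, made of compactly supported $C^2$ wavelets, which is also an unconditional basis of that Sobolev space \cite{Mey}. Its partial sum projections converge uniformly on compact subsets of $H^1$, which gives \eqref{tail}.

For $p\in PH$, define
\[
\tilde v_1(t,p)=\max_{q\in P^\perp H}\big\{v_1(t,p+q)-\tfrac\alpha2\|q\|^2\big\},\qquad
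\tilde v_2(t,p)=\min_{q\in P^\perp H}\big\{v_2(t,p+q)+\tfrac{c(t)}2\|p+q\|^2\big\}+\frac\beta t.
\]
The extrema are attained, because $v_i(t,\cdot)$ is weakly sequentially continuous and $|v_i|\le R\|\mu\|$. The $v_i$ are uniformly continuous on bounded sets, so the $\tilde v_i$ are continuous. By \eqref{tail}, they differ by at most $\alpha^3$ from the expressions obtained with $q=0$.

Maximize
\[
\tilde v_1(t,p)-\tilde v_2(s,p')-\frac{|t-s|^2+\|p-p'\|^2}{2\alpha}
\]
over $t\in[0,T]$, $s\in(0,T]$ and $p,p'\in PH$. The choice $t=s=t_0$, $p=p'=P\mu_0$ gives at least $m_0/2$. By coercivity the maximum is attained. At a maximum point, $p,p'$ and $1/s$ are bounded, and $|t-s|+\|p-p'\|\le C\sqrt\alpha$. The terminal inequality and uniform continuity exclude $t=T$ and $s=T$ for small $\alpha$. So the maximum is interior.

Apply Lemma \ref{sums} on $\R\times PH$. Choose actual jets close to the limiting ones, and keep the spatial blocks of their matrices. We obtain a superjet $(a_1,\chi_1,X_1)$ of $\tilde v_1$ at an interior point $(t_1,p_1)$, and a subjet $(a_2,\chi_2,X_2)$ of $\tilde v_2$ at an interior point $(t_2,p_2)$. Since all norms on $PH$ are equivalent, we may arrange that
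\begin{gather}
|a_1-a_2|+\|\chi_1-\chi_2\|_1+\|p_1-p_2-\alpha\chi_1\|_1\le\alpha,\label{close}\\
\la X_1\nu,\nu\ra-\la X_2\nu',\nu'\ra\le\tfrac3\alpha\|\nu-\nu'\|^2+\alpha(\|\nu\|^2+\|\nu'\|^2).\label{mat}
\end{gather}
Extend $X_i$ by zero on $P^\perp H$. Then \eqref{mat} holds on all of $H$.

\emph{Step 2. Jets in $H$.}
Let $q_i$ attain the extremum defining $\tilde v_i(t_i,p_i)$. Put $\mu_i=p_i+q_i$ and $c=c(t_2)$. We have
\[
v_1(t,\mu)\le\tilde v_1(t,P\mu)+\tfrac\alpha2\|P^\perp\mu\|^2,\qquad
v_2(t,\mu)\ge\tilde v_2(t,P\mu)-\tfrac{c(t)}2\|\mu\|^2-\beta/t,
\]
with equality at $(t_1,\mu_1)$ and $(t_2,\mu_2)$ respectively. So $(a_1,\theta_1,A_1)$ is a superjet of $v_1$ and $(\tilde a_2,\theta_2,A_2)$ is a subjet of $v_2$ at these points, where
\begin{gather*}
\theta_1=\chi_1+\alpha q_1,\quad A_1=X_1+\alpha P^\perp,\qquad\theta_2=\chi_2-c\mu_2,\quad A_2=X_2-cI,\\
\tilde a_2=a_2+C_0c\|\mu_2\|^2+\beta/t_2^2.
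\end{gather*}
By \eqref{jets}, $\theta_i\in\BB_R$ and $A_2\le0$. Also $\chi_1=P\theta_1$, $q_1=P^\perp\theta_1/\alpha$ and $q_2=-P^\perp\theta_2/c$. In particular $\mu_i\in W^{1,\infty}$, so the viscosity inequalities apply. Put $\bar\mu=(\theta_1-\theta_2)/c$. By \eqref{tail} and \eqref{close}, each of $q_1$, $q_2$, $p_1-p_2$ and $\chi_2-\theta_1$ is $O(\alpha)$ in $H^1$. Thus
\begin{equation}\label{mubar}
\|\bar\mu\|_1\le C,\qquad\|\mu_1-\bar\mu\|_1+\|\mu_2-\bar\mu\|_1\le C\alpha.
\end{equation}

\emph{Step 3. The Hamiltonians.}
By \eqref{mat} and Young's inequality, there is a constant $C_1$ with
\[
\la A_1\nu,\nu\ra-\la A_2\nu',\nu'\ra\le(c+4\alpha)\|\nu\|^2+\frac{C_1}\alpha\|\nu-\nu'\|^2.
\]
Put $\eta=c+5\alpha$. The choice $\nu'=\nu$ shows that $\eta>\lambda^+(A_1)$. The choice $\nu'=\nu-\alpha\zeta/C_1$ gives
\begin{equation}\label{gain}
Q_{A_1-\eta I}(\zeta)\le Q_{A_2}(\zeta)-\frac\alpha{2C_1}\|\zeta\|^2,\qquad\zeta\in H^d.
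\end{equation}
By \eqref{lip}, the supremum defining $g^\eta(\mu_1,\theta_1,\zeta,u)$ can be restricted to $\|\zeta'-\zeta\|\le C$. For such $\zeta'$, replace $\mu_1$ and $\mu_2$ by $\bar\mu$ using \eqref{growth} and \eqref{mubar}, and then apply \eqref{mono}. This gives
\[
g(\mu_1,\theta_1,\zeta',u)-g(\mu_2,\theta_2,\zeta,u)\le\frac{\|\zeta'-\zeta\|^2}{2c}+C_0c\|\bar\mu\|^2+C\alpha(1+\|\zeta\|).
\]
Now $c^{-1}-\eta^{-1}\le5\alpha$, and the last term of \eqref{gain} absorbs $C\alpha\|\zeta\|$ up to $C\alpha$. Hence, for all $u$ and $\zeta$,
\[
g^\eta(\mu_1,\theta_1,\zeta,u)+Q_{A_1-\eta I}(\zeta)\le g(\mu_2,\theta_2,\zeta,u)+Q_{A_2}(\zeta)+C_0c\|\mu_2\|^2+C\alpha.
\]
Take $\zeta=A_2\nu$, for which $Q_{A_2}(\zeta)=-\frac12\la A_2\nu,\nu\ra$. By \eqref{Ham} and \eqref{H0},
\[
\cH(\mu_1,\theta_1,A_1)\le\cH(\mu_2,\theta_2,A_2)+C_0c\|\mu_2\|^2+C\alpha.
\]
The viscosity inequalities now give $-a_1\le-a_2-\beta/t_2^2+C\alpha$. By \eqref{close}, $\beta/T^2\le C\alpha$, which is false for small $\alpha$.
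\end{proof}

\begin{theorem}[Bellman equation]\label{main}
Let Assumption \ref{ass} hold. Then $V$ is the unique viscosity solution of \eqref{HJB} in $\mathscr C$. The value of Problem \ref{pro} is
\begin{equation}\label{value}
J^*=\min\big\{\Gamma(p):\ p\in\R^{m+1},\ k\cdot p\ge V(0,k\delta_{x_0})\ \text{for all }k\in\R^{m+1}\big\}.
\end{equation}
\end{theorem}

\begin{proof}
Uniqueness follows from Theorem \ref{comp}. We have $J^*=\min_{\theta\in K_0}\Gamma(\theta(x_0))$. The set $\{\theta(x_0):\theta\in K_0\}$ is compact and convex, so it equals the constraint set in \eqref{value}. Since $V\in\mathscr C$ and $K_T=\{\Psi\}$, only the two viscosity inequalities remain. Fix $(t,\mu)\in(0,T)\times W^{1,\infty}$, and let $s=t+\delta$ with $\delta\downarrow0$. We omit $\mu,\theta$ from the arguments of $g$.

\emph{Subsolution.}
Let $(a,\theta,A)$ be a superjet. Fix $u\in U$, $\zeta\in H^d$, $\eta>\lambda^+(A)$ and $0<\kappa<\eta-\lambda^+(A)$. Let $\Pi_s$ be the metric projection of $H$ onto $K_s$, and put
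\[
v=\zeta\,(Y(s)-Y(t)),\qquad\xi=\Pi_s(\theta+v-\eta\mu),\qquad\nu=(\xi-\theta-v)/\eta.
\]
The variational inequality for $\Pi_s$ says that $\xi$ minimizes $\la\mu+\nu,\cdot\ra$ on $K_s$. Therefore
\begin{equation}\label{prox}
\la\mu,\xi\ra+\tfrac\eta2\|\nu\|^2=V(s,\mu+\nu)-\la\nu,\theta+v\ra-\tfrac\eta2\|\nu\|^2.
\end{equation}
By \eqref{jets}, $\theta=\Pi_t(\theta-\eta\mu)$. Since $K_s\to K_t$ and $\Pi_s$ is nonexpansive, $\|\xi-\theta\|\le\|v\|+o(1)$, where $o(1)$ is deterministic. Thus $\E\|\xi-\theta\|^2\to0$.

For a sufficiently small fixed $\varrho>0$ and all small $\delta$, the superjet bounds \eqref{prox} on $\{\|v\|\le\varrho\}$ by
\[
V(t,\mu)+(a+\kappa)\delta+Q_{A-(\eta-\kappa)I}(v).
\]
On the complement, the left side of \eqref{prox} is at most $C(1+\|v\|^2)$, and $\E[(1+\|v\|^2)1_{\|v\|>\varrho}]=O(\delta^2)$. Hence
\[
\E\big[\la\mu,\xi\ra+\tfrac\eta2\|\nu\|^2\big]\le V(t,\mu)+\delta\big(a+\kappa+Q_{A-(\eta-\kappa)I}(\zeta)\big)+o(\delta).
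\]
Let $\zeta_r$ be the martingale integrand of $\xi$. Then $\eta^2\E\|\nu\|^2\ge\E\int_t^s\|\zeta_r-\zeta\|^2dr$. Lemmas \ref{dpp}(i) and \ref{expand} give
\begin{align*}
V(t,\mu)\le\la\mu,\cS^u_{t,s}\xi\ra
&\le\E\big[\la\mu,\xi\ra+\tfrac\eta2\|\nu\|^2\big]+\E\int_t^s\Big(g(\zeta_r,u)-\frac{\|\zeta_r-\zeta\|^2}{2\eta}\Big)dr+o(\delta)\\
&\le V(t,\mu)+\delta\big(a+\kappa+Q_{A-(\eta-\kappa)I}(\zeta)+g^\eta(\zeta,u)\big)+o(\delta).
\end{align*}
Let $\delta\to0$, then $\kappa\to0$, and minimize over $u,\zeta,\eta$. We obtain $a+\cH(\mu,\theta,A)\ge0$.

\emph{Supersolution.}
Let $(a,\theta,A)$ be a subjet, so $A\le0$. Fix $\kappa>0$. For $\xi\in K_s$ we have $\la\mu+\nu,\xi\ra\ge V(s,\mu+\nu)$. The subjet therefore gives $\varrho>0$ such that, for small $\delta$,
\begin{equation}\label{lower}
\la\mu,\xi\ra\ge V(t,\mu)+(a-\kappa)\delta+q(\xi-\theta),\qquad
q(v):=\sup_{\|\nu\|\le\varrho}\big\{\tfrac12\la(A-\kappa I)\nu,\nu\ra-\la\nu,v\ra\big\}.
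\end{equation}
The function $q$ is convex and continuous, and equals $Q_{A-\kappa I}$ for $\|v\|\le\kappa\varrho$. Taking for $\nu$ a small negative multiple of $v$ shows that $q(v)\ge\|v\|^2/C$ on bounded sets. Here and below, $C$ may depend on $\kappa$ but not on $\delta$.

By Lemma \ref{dpp}(i), choose $u\in\cA_t$ and $\xi\in L_{t,s}(K_s)$ with $\la\mu,\cS^u_{t,s}\xi\ra\le V(t,\mu)+\delta^2$. Lemma \ref{expand} and \eqref{lower} give
\begin{equation}\label{sup1}
(a-\kappa)\delta+\E q(\xi-\theta)+\E\int_t^sg(\zeta_r,u_r)\,dr\le C\delta(\delta^{1/2}+\cE^{1/4}).
\end{equation}
Since $\E\int_t^s\|\zeta_r\|^2dr\le\cE\le C$, it follows from \eqref{growth} that $\cE\le C\delta+C\sqrt{\delta\cE}$. So $\cE\le C\delta$, and the right side of \eqref{sup1} is $o(\delta)$.

Let $M_r=\E[\xi|\sF^Y_{t,r}]$. For small $\delta$ we have $\|M_t-\theta\|<\kappa\varrho$. Let $\tau$ be the first time at which $\|M_r-\theta\|=\kappa\varrho$, or $s$ if there is none. Doob's inequality gives $\mathbb P(\tau<s)\le C\delta$. By Jensen's inequality and It\^o's isometry,
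\[
\E q(\xi-\theta)\ge\E Q_{A-\kappa I}(M_\tau-\theta)\ge\E\int_t^\tau Q_{A-\kappa I}(\zeta_r)\,dr.
\]
Also $\E\int_\tau^s|g(\zeta_r,u_r)|\,dr\le C(\delta\,\mathbb P(\tau<s))^{1/2}(\delta+\cE)^{1/2}=o(\delta)$.

Let $L$ be the Lipschitz constant of $g$ in $\zeta$ from \eqref{lip}. Then $g^\kappa\le g+\kappa L^2/2$, so $g+Q_{A-\kappa I}\ge\cH(\mu,\theta,A)-\kappa L^2/2$. Now \eqref{sup1} yields
\[
(a-\kappa)\delta+\big(\cH(\mu,\theta,A)-\kappa L^2/2\big)\E(\tau-t)\le o(\delta).
\]
Since $\E(\tau-t)/\delta\to1$, letting $\delta\to0$ and then $\kappa\to0$ completes the proof.
\end{proof}

Next we show that \eqref{filter} is the state at which $V$ should be evaluated. Call $(u,\xi)\in\cA_t\times L_{t,s}(K_s)$ a \emph{plan} on $[t,s]$. Let $\Xi^x$ be the matrix solution of the linear equation in \eqref{adj}, with $\Xi^x(t)=I$, along the solution that defines $(\cS^u_{t,s}\xi)(x)$. The plan transports a measure $\pi$ to the random measure
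\[
(\cT^{u,\xi}_{t,s}\pi)(\theta)=\int\E\big[\Xi^x(s)^\top\theta(x(s))\,\big|\,\sF^Y_{t,s}\big]\cdot\pi(dx).
\]
This map is linear in $\pi$, and $\E|\cT^{u,\xi}_{t,s}\pi|\le C|\pi|$.

\begin{lemma}\label{var}
Let $(u,\xi)$ and $(u,\xi')$ be plans, $\lambda\in[0,1]$, and $\Delta=\cS^u_{t,s}(\xi+\lambda(\xi'-\xi))-\cS^u_{t,s}\xi$. Then
\[
\sup_x|\Delta|\le C\lambda,\qquad\big|\pi(\Delta)-\lambda\,\E(\cT^{u,\xi}_{t,s}\pi)(\xi'-\xi)\big|\le C|\pi|\lambda^2.
\]
\end{lemma}

\begin{proof}
Fix $x$. By Lemma \ref{bsde}, the difference $(\hat y,\hat z)$ of the two backward solutions has $\mathbb M^4$ norm at most $C\lambda$. It\^o's formula gives
\[
\hat y(t)=\E\Big[\Xi^x(s)^\top\hat y(s)+\int_t^s\Xi^x(r)^\top\mathcal R(r)\,dr\Big],
\]
where $\mathcal R$ is the first order Taylor remainder of $F$ in $(\by,\bz)$. Since $|\mathcal R|\le C(|\hat y|^2+|\hat z|^2)$, the integral term is $O(\lambda^2)$ uniformly in $x$. Integrate against $\pi$.
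\end{proof}

For $\eps>0$, let $\Theta^\eps(t,\pi)$ be the unique minimizer on $K_t$ of $I(\theta)=\pi(\theta)+\eps\|\theta\|^2$. Strong convexity gives
\begin{equation}\label{strong}
I(\theta)-I(\Theta^\eps(t,\pi))\ge\eps\|\theta-\Theta^\eps(t,\pi)\|^2,\qquad\theta\in K_t.
\end{equation}
Thus the minimizer depends continuously on the restriction of $\pi$ to $K_t$, and it is measurable when $\pi$ is random.

\begin{theorem}[Necessary condition]\label{nec}
Let Assumption \ref{ass} hold. There is a constant $C$ such that, for every $\eps\in(0,1]$, every $\eps$-optimal control $u$ and every $t\in[0,T]$, the variable
\[
\mathcal G_t=\E[\bk(t)\cdot\by(t)\,|\,\sF^Y_t]-V(t,\pi^u_t)
\]
satisfies $\mathcal G_t\ge0$ and $\E\mathcal G_t\le C\eps^{1/2}$. In particular, $\mathcal G_t=0$ almost surely for an optimal control. The exponent $1/2$ cannot be improved.
\end{theorem}

\begin{proof}
Take $\xi\in L_{0,t}(K_t)$ from Lemma \ref{dpp}(iii). Then $\pi^u_t=\cT^{u,\xi}_{0,t}(\bk(0)\delta_{x_0})$ and $\mathcal G_t=\pi^u_t(\xi)-V(t,\pi^u_t)\ge0$. Put $\xi'=\Theta^\eps(t,\pi^u_t)$, so that $\pi^u_t(\xi')\le V(t,\pi^u_t)+R_0^2\eps$. By Lemma \ref{dpp}, $\theta^\lambda=\cS^u_{0,t}(\xi+\lambda(\xi'-\xi))$ belongs to $K_0$. Lemma \ref{var} and Taylor's formula for $\Gamma$ give
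\[
-\eps\le\Gamma(\theta^\lambda(x_0))-J(u)\le\lambda\,\E\pi^u_t(\xi'-\xi)+C\lambda^2.
\]
Take $\lambda=\eps^{1/2}$.

For sharpness, let $T=m=1$, $U=[-1,1]$, $f=-u$ and $\gamma(y)=y^2$, with all other coefficients zero. The control $u\equiv\eps^{1/2}$ is $\eps$-optimal, and $\mathcal G_0=2\eps+2\eps^{1/2}$.
\end{proof}

\begin{theorem}[Sufficient condition]\label{suf}
Let Assumption \ref{ass} hold, and let $\gamma$ be convex. Let $v\in\mathscr C$ be a subsolution with $v(T,\mu)\le\la\mu,\Psi\ra$. If $u\in\cA$ satisfies $\bk(0)\cdot\by(0)\le v(0,\pi^u_0)+\eps$, then $u$ is $\eps$-optimal.
\end{theorem}

\begin{proof}
Theorems \ref{comp} and \ref{main} give $v\le V$. Since $\pi^u_0=\bk(0)\delta_{x_0}$, for every $\theta\in K_0$ we have
\[
\Gamma(\theta(x_0))-J(u)\ge\bk(0)\cdot(\theta(x_0)-\by(0))\ge v(0,\pi^u_0)-\bk(0)\cdot\by(0)\ge-\eps.\qedhere
\]
\end{proof}

Finally, we construct near-optimal controls from the solution of \eqref{HJB}. The construction uses $V$ through the sets
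\[
K_t=\{\theta\in H:\la\mu,\theta\ra\ge V(t,\mu)\text{ for all }\mu\in H\}.
\]
Fix a grid $0=t_0<\dots<t_N=T$. On each interval, fix a sequence of plans that is dense for the convergence in Lemma \ref{basic}(iii). Let $\alpha\in(0,1)$, $\kappa=\alpha^{2N+2}$ and $\hat\pi_0=0$. We use the following criteria and their derivatives, regarded as measures:
\begin{align*}
I_0(\theta)&=\Gamma(\theta(x_0)),&I_0'(\theta)&=\nabla\Gamma(\theta(x_0))\delta_{x_0},\\
I_j(\theta)&=\hat\pi_j(\theta)+\alpha^j\|\theta\|^2,&I_j'(\theta)&=\hat\pi_j+2\alpha^j\theta\,w\,dx\qquad(j\ge1).
\end{align*}
At time $t_j$ the controller knows $\hat\pi_j$ and treats it as fixed. It selects the first listed plan $(u_j,\xi_{j+1})$ that minimizes
\begin{equation}\label{step}
I_j(\cS^u_{t_j,t_{j+1}}\xi)+\alpha^{j+1}\E\|\xi\|^2
\end{equation}
within $\kappa/(1+|\hat\pi_j|)$. It applies $u_j$ on $[t_j,t_{j+1})$, and then updates
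\begin{equation}\label{update}
\hat\pi_{j+1}=\cT^{u_j,\xi_{j+1}}_{t_j,t_{j+1}}I_j'(\theta_j),\qquad\text{where }\theta_j=\cS^{u_j}_{t_j,t_{j+1}}\xi_{j+1}.
\end{equation}
The selection is measurable because the list is countable, so this defines $u^\alpha\in\cA$. The control on $[t_j,t_{j+1})$ and the new state $\hat\pi_{j+1}$ depend only on $\hat\pi_j$ and the increments of $Y$ since $t_j$. The small quadratic terms serve to break ties consistently.

\begin{theorem}[Near-optimal separation]\label{sep}
Let Assumption \ref{ass} hold, and fix the grid. As $\alpha\to0$,
\[
J(u^\alpha)\to J^*\qquad\text{and}\qquad\max_{1\le j\le N}\E\big|\hat\pi_j-\pi^{u^\alpha}_{t_j}\big|\to0.
\]
\end{theorem}

\begin{proof}
For $j\ge1$, put $\Theta_j=\Theta^{\alpha^j}(t_j,\hat\pi_j)$. By Lemma \ref{dpp}(i), $I_j(\theta_j)\le\min_{K_{t_j}}I_j+C\alpha^{j+1}$ for $0\le j<N$. With \eqref{strong}, this gives
\begin{equation}\label{s1}
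\Gamma(\theta_0(x_0))\le J^*+C\alpha,\qquad\|\theta_j-\Theta_j\|^2\le C\alpha\quad(1\le j<N).
\end{equation}
Now condition on $\sF^Y_{t_j}$, and write $\E_j$ for the conditional expectation. In \eqref{step}, compare the selected plan with $(u_j,\xi_{j+1}+\lambda(\Theta_{j+1}-\xi_{j+1}))$. Lemma \ref{var}, \eqref{update}, convexity of $\|\cdot\|^2$ and \eqref{strong} give
\begin{align*}
-\frac\kappa{1+|\hat\pi_j|}&\le\lambda\,\E_j\big[I_{j+1}(\Theta_{j+1})-I_{j+1}(\xi_{j+1})\big]+C(1+|\hat\pi_j|)\lambda^2\\
&\le-\lambda\alpha^{j+1}\E_j\|\xi_{j+1}-\Theta_{j+1}\|^2+C(1+|\hat\pi_j|)\lambda^2.
\end{align*}
With $\lambda=\kappa^{1/2}/(1+|\hat\pi_j|)$ we get $\E\|\xi_{j+1}-\Theta_{j+1}\|^2\le C\alpha$. By \eqref{s1}, $\E\|\xi_j-\theta_j\|^2\le C\alpha$ for $1\le j<N$. These fields lie in $\BB_{R_0}$, and the second moment of $x(t_j)$ is bounded independently of $\alpha$. Hence
\begin{equation}\label{s2}
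\E|(\xi_j-\theta_j)(x(t_j))|^2\to0,\qquad1\le j<N.
\end{equation}

Along the forward state of $u^\alpha$, let $(\hat\by,\hat\bz)$ solve the backward equation on each interval $[t_j,t_{j+1})$ with terminal value $\xi_{j+1}(x(t_{j+1}))$. As in \eqref{flow}, $\hat\by(t_j)=\theta_j(x(t_j))$. Moreover $\xi_N=\Psi$. By \eqref{s2}, Lemma \ref{bsde} and backward induction, $(\hat\by-\by,\hat\bz-\bz)\to0$ in $\mathbb M^2$. In particular $\by(0)-\theta_0(x_0)\to0$, and \eqref{s1} gives $J(u^\alpha)\to J^*$.

Let $\hat\bk$ solve \eqref{adj} with $(\hat\by,\hat\bz)$ in place of $(\by,\bz)$. The coefficients of the two linear equations are bounded and their differences tend to zero in measure. The initial values are bounded and their difference tends to zero. Hence $\E\sup|\hat\bk-\bk|^2\to0$.

Let $\varpi_j$ be the measure \eqref{filter} at time $t_j$, formed with $\hat\bk$. Then $\E|\varpi_j-\pi^{u^\alpha}_{t_j}|\to0$. We have $\varpi_0=I_0'(\theta_0)$, and independence of the Brownian increments gives $\varpi_{j+1}=\cT^{u_j,\xi_{j+1}}_{t_j,t_{j+1}}\varpi_j$. This recursion differs from \eqref{update} only by source terms of total variation at most $C\alpha$. Thus $\E|\hat\pi_j-\varpi_j|=O(\alpha)$ for $j\ge1$, which finishes the proof.
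\end{proof}

\begin{example}[The ordinary filter is not sufficient]\label{ex}
Let $W,Y$ be scalar, $T=2$, $m=1$, $U=[-1,1]$ and $x(t)=(t,W(t))$. Take $h=l=\Phi=\phi=0$, $\gamma(y)=y$ and
\[
-f=\chi_1(t)\big(1-\sqrt{1+z_2^2}\,\big)+\chi_2(t)\,u\sin W(t).
\]
Here $\chi_1,\chi_2$ are smooth, positive on $(0,1)$ and $(1,2)$ respectively, and zero elsewhere. The observation is independent of the state, so the ordinary filter is deterministic. For every control,
\[
J(u)=\E\int_0^1\chi_1\big(1-\sqrt{1+z_2^2}\,\big)dt,\qquad
y(1)=\sin W(1)\int_1^2\chi_2(t)e^{-(t-1)/2}\,\E[u(t)|\sF^Y_1]\,dt.
\]
Suppose that after time $1$ the control depends only on the ordinary filter and the increments of $Y$ since time $1$. Then $y(1)$ is a constant multiple of $\sin W(1)$. So $z_2=0$ on $[0,1]$, and $J(u)=0$.

Now take $u=\operatorname{sign}Y(1)$ on $[1,2]$. If $z_2$ vanished on $[0,1]$, then $y(1)=y(0)+\int_0^1z_1dW$ would be orthogonal to $\int_0^1W\,dY$. However,
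\[
\E\Big[\operatorname{sign}Y(1)\,\sin W(1)\int_0^1W\,dY\Big]=\sqrt{2/\pi}\int_0^1te^{-1/2}dt>0.
\]
Hence $J^*<0$. On the grid $\{0,1,2\}$, every controller that carries only the ordinary filter loses the fixed amount $|J^*|$.
\end{example}

\section{Conclusion}

Under Assumption \ref{ass}, the partially observed forward-backward problem has a Bellman equation that is well posed in $\mathscr C$. Its state is the filter weighted by the forward adjoint process. Its solution gives the optimal value, a necessary condition of sharp order $\eps^{1/2}$, a sufficient condition when $\gamma$ is convex, and recursive near-optimal controls on any fixed grid.

The class $\mathscr C$ is narrower than the uniqueness classes known for Mortensen's equation, and the one-step problems \eqref{step} remain infinite-dimensional. We have not proved that $V$ is smooth or that an exactly optimal feedback exists. Random coefficients and fully coupled systems are not covered.

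\end{document}
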